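\documentclass{scrartcl}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\per}{per}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries Dependent data can beat independent data:\\[1mm]
regression on Lipschitz manifolds\\[1mm] with a latent diffusion}

\vspace{0.6cm}
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{0.3cm}

\noindent\textbf{Abstract}\\
A regression problem is studied in which the design is an unknown bi-Lipschitz image of a latent state of dimension $d^*\ge2$. The state consists of a smooth reversible diffusion on a compact $d_0$-dimensional manifold, sampled at time step $\Delta\in[1/n,1]$, and possibly of independent nuisance variables. The response is a $(p,C)$-smooth function of the diffusion, $p\ge1$, plus independent Gaussian noise. Each of the $n$ responses is observed with probability $\theta\in[1/n,1]$. For an independent sample with the same marginal distribution, the minimax expected $L_2$ error is at least of order $(\theta n)^{-2/(2+d^*)}$, whatever $p$ and $d_0$ are. For the dependent sample and $d_0\ge4$ it is shown to be
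\[
(\theta n)^{-\frac{2p}{2p+d_0}}+(\Delta/n)^{\frac{2}{d^*+2}}+n^{-\frac{2}{d^*}}+(n\Delta)^{-\frac{2}{d_0-2}}
\]
up to a logarithmic factor. For $d_0\le3$ the same holds without the last term, provided $\Delta\ge n^{-d^*/(d^*+4)}$. Hence dependence can improve the minimax rate by a power of $n$. Estimates which ignore the order of the sample, such as neural networks fitted to the empirical $L_2$ risk by gradient descent, cannot beat the rate for independent data if $\Delta\ge(\theta n)^{-2/(2+d^*)}\log n$.

\vspace*{0.2cm}
\noindent\textit{AMS classification:} Primary 62G08; secondary 62C20, 62M05.

\vspace*{0.2cm}
\noindent\textit{Key words and phrases:} Dependent data, dimension reduction, Lipschitz manifold, minimax rate of convergence, regression estimation, self-supervised learning.

\section{Introduction}\label{se1}

Many data sets are time series of high-dimensional measurements governed by a few hidden variables. The frames of a video and the configurations in a molecular simulation are examples. In nonparametric regression this is modelled by a dependent sample $(X_1,Y_1),\dots,(X_n,Y_n)$ of an $\R^d\times\R$-valued pair $(X,Y)$, where $X$ lies on a manifold of dimension $d^*$. An estimate $m_n$ of $m(x)=\EXP\{Y|X=x\}$ is judged by its expected $L_2$ error
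\[
R(m_n)=\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx).
\]
For independent data and a regression function with $p$ derivatives, the rate of Stone (1982) can be achieved with $d^*$ in place of $d$ (cf.\ Bickel and Li (2007) and Kohler, Langer and Reif (2023)). Kohler, Krzy\.zak and Molinero R\"omer (2026a) obtained the rate $n^{-2p/(2p+d^*)+\epsilon}$ for exponentially $\beta$-mixing data on a Lipschitz manifold, i.e., on a compact set with bi-Lipschitz charts, using a deep neural network learned by gradient descent.

Two features of that result are our starting point. First, the manifold may be rough, while smoothness of $m$ is measured in the coordinates of $\R^d$. If the response is instead a smooth function of the hidden variables, then $m$ inherits the roughness of the charts. In general it is only Lipschitz continuous, and the rate drops to $n^{-2/(2+d^*)}$. Second, the dependence is removed in the proof by coupling with an independent sample, so the rate for independent data is the best that the method can give.

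We show that these two features are connected. The dependence carries information about the smooth structure which the rough charts have destroyed, and with this information one can converge faster than is possible with independent data. We use the following notion of smoothness.

\begin{definition}
Let $p=q+s$ with $q\in\N_0$ and $s\in(0,1]$, and let $\cN$ be a compact smooth manifold, covered by a fixed finite family of relatively compact coordinate balls. We call $g:\cN\to\R$ {\em $(p,C)$-smooth} if in each of these balls its partial derivatives of order at most $q$ are bounded by $C$, and those of order $q$ are H\"older continuous with exponent $s$ and constant $C$.
\end{definition}

Let $1\le d_0\le d^*\le d$ with $d^*\ge2$, and let $p\ge1$, $C\ge1$ and $\Delta,\theta\in[1/n,1]$. Our model is as follows.
\begin{itemize}
\item[(A1)] $\cN$ is a compact connected smooth Riemannian manifold of dimension $d_0$ without boundary, and $\mu$ is a probability measure on it with a smooth positive density $w$. The process $(U_t)_{t\ge0}$ is the stationary diffusion with generator $f\mapsto w^{-1}\mathrm{div}(w\nabla f)$.
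\item[(A2)] $V_0,V_1,\dots$ are i.i.d.\ according to the normalized volume $\nu$ of a second such manifold $\cN'$ of dimension $d^*-d_0$. If $d_0=d^*$, then $\cN'$ is a point.
\item[(A3)] $X_i=\psi(U_{i\Delta},V_i)$, where $\psi:\cN\times\cN'\to[-C,C]^d$ satisfies, with $\varrho$ denoting the Riemannian distance,
\begin{equation}\label{bilip}
C^{-1}\varrho(z,z')\le\|\psi(z)-\psi(z')\|\le C\varrho(z,z').
\end{equation}
\item[(A4)] $Y_i=g(U_{i\Delta})+\epsilon_i$, where $g$ is $(p,C)$-smooth and the $\epsilon_i$ are i.i.d.\ standard normal.
\item[(A5)] We observe $(X_i,\delta_i,\delta_iY_i)$ for $i=1,\dots,n$, where the $\delta_i$ are i.i.d.\ Bernoulli variables with mean $\theta$. The families $(U_t)$, $(V_i)$, $(\epsilon_i)$ and $(\delta_i)$ are independent.
\end{itemize}
We write $\cC$ for the class of all such pairs $(\psi,g)$. The design lies on the $d^*$-dimensional Lipschitz manifold $\M=\psi(\cN\times\cN')$. If $\pi:\M\to\cN$ denotes the first component of $\psi^{-1}$, then $m=g\circ\pi$. The data are exponentially $\beta$-mixing with a mixing time of order $1/\Delta$ (cf.\ Lemma \ref{le1}), and the distribution of a single observation does not depend on $\Delta$. For $\theta=1$ we have the usual regression problem. For small $\theta$ we have a long time series with about $\theta n$ labels.

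Our main results are these. If the $U_{i\Delta}$ are replaced by independent variables with distribution $\mu$, then no estimate converges faster than $(\theta n)^{-2/(2+d^*)}$ uniformly on $\cC$. For the dependent sample and $d_0\ge4$, the minimax rate is
\begin{equation}\label{rate}
(\theta n)^{-\frac{2p}{2p+d_0}}+\Big(\frac{\Delta}{n}\Big)^{\frac{2}{d^*+2}}+n^{-\frac{2}{d^*}}+(n\Delta)^{-\frac{2}{d_0-2}}
\end{equation}
up to a logarithmic factor. For $d_0\le3$ and $\Delta\ge n^{-d^*/(d^*+4)}$ this holds without the last term. The first term is Stone's rate for the latent problem, and it is the only one affected by the number of labels. The other terms are the price for not knowing $\psi$. The second one \emph{decreases} when the data become more dependent. Finally, we show that for $\Delta\ge(\theta n)^{-2/(2+d^*)}\log n$ an estimate must use the order of the observations to gain anything.

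\subsection{Discussion of related results}

Most work on regression with a dependent design asks how much of the theory for independent data survives. Deb and Mukherjee (2024) show that the rates for independent data can persist under long-range dependence. Kachaiev et al.\ (2026) obtain the usual exponent for kernel methods and Markov data, with constants depending on a relaxation time. Bresler et al.\ (2020) prove lower bounds for linear regression which grow with the mixing time. For independent data close to a Lipschitz manifold, Kohler, Krzy\.zak and Molinero R\"omer (2026b) reach the optimal rate up to a logarithmic factor by gradient descent, again for smoothness in $\R^d$. McErlean and Wu (2026) study kernel estimates for diffusions on manifolds. A computational advantage of random walk data is known for Boolean functions, see Bshouty et al.\ (2005). The advantage shown here is statistical.

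The idea that dynamics reveal hidden variables is not new. It underlies slow feature analysis (Wiskott and Sejnowski (2002)), and Singer and Coifman (2008) consider a latent diffusion seen through an unknown smooth map. Hyv\"arinen and Pajunen (1999) use measure-preserving maps to show that nonlinear mixtures are not identifiable from independent data, and our lower bounds use local versions of such maps. Hyv\"arinen and Morioka (2017) show that temporal dependence can restore identifiability. Upper bounds for prediction from features learned on dependent pairs are given by HaoChen et al.\ (2021) and Lee et al.\ (2021). The value of independent unlabelled data is analyzed by Lafferty and Wasserman (2007) and Singh, Nowak and Zhu (2008). We know of no earlier minimax rate for regression on such a latent state in terms of the sampling step.

Our estimate combines several known ideas. Heat kernel embeddings go back to B\'erard, Besson and Gallot (1994), and Bittracher et al.\ (2018) use conditional expectations of future observations as coordinates. Observed transitions are joined to artificial paths in Paparoditis and Politis (2002) and Fonteneau et al.\ (2013), and dyadic time scales are used in Coifman and Maggioni (2006). The final weights are chosen in the manner of Sacks and Ylvisaker (1978). The exponent $d_0-2$ is familiar from occupation times of diffusions, cf.\ Dalalyan and Rei{\ss} (2007). The main new step is the error bound for paths joined at dyadic lags in Theorem \ref{th3}.

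For estimates which ignore the order we compare a shuffled trajectory with an independent sample. Related comparisons appear in de Bernardini, Gallesco and Popov (2018) and, via permanents, in Han and Niles-Weed (2024). As in Alon (1990), we bound a sum over Hamiltonian paths by the inequality of Br\'egman (1973).

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\Lip(f)$ for the Lipschitz constant of $f$, $\TV$ for the total variation distance and $\KL$ for the Kullback--Leibler divergence. For a multi-index $\alpha$ the monomial $y^\alpha$ has degree $|\alpha|$. We set $\Lambda=\log n$ and $\F_i=\sigma(X_0,\dots,X_i)$. The letter $c$ denotes positive constants which may change from line to line. They may depend on $\cN$, $\cN'$, $w$, $d$, $p$, $C$ and the degree $N$ below, but not on $n$, $\Delta$, $\theta$, $\psi$ or $g$. The same applies to the meaning of ``$n$ large''.

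\subsection{Outline}

The estimate is defined in Section \ref{se2}. Section \ref{se3} states the upper and lower bounds, and Section \ref{se4} proves them. The comparison of shuffled and independent samples is deferred to the appendix.

\section{Definition of the estimate}\label{se2}

We first learn coordinates from $X_1,\dots,X_n$ alone, and then smooth the observed responses in these coordinates. Set $\kappa=\max\{d_0-2,2\}$,
\begin{equation}\label{rho}
\rho_n=\Big(\frac{\Delta}{n}\Big)^{\frac{2}{d^*+2}}+n^{-\frac{2}{d^*}}+(n\Delta)^{-\frac{2}{\kappa}},
\qquad h=\Lambda^3\sqrt{\rho_n}\qquad\mbox{and}\qquad\eta=\Lambda^2h .
\end{equation}
If $\eta>1$, we put $m_n=0$. Otherwise let
\[
L=\Big\lfloor\log_2\frac1\Delta\Big\rfloor,\qquad K=2\lceil\Lambda^2\rceil+1,\qquad
M=\Big\lceil\frac{nh^{d^*}}{\Lambda^4}\Big\rceil,\qquad n'=\Big\lfloor\frac{n}{2K(L+1)}\Big\rfloor .
\]
Divide the first $2K(L+1)n'$ indices into $K$ consecutive \emph{groups}, and divide each group into consecutive \emph{blocks} $0,\dots,L$ of length $2n'$. For $n$ large we have $2^L\le n'$, see (\ref{hineq}) below.

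Partition $\R^d$ into a grid of cubes of side length $h$. Let $A(x)$ be the cube of side length $3h$ which is concentric with the grid cube containing $x$. Fix a group. Let $\T_l(x)$ consist of the $M$ smallest indices $j$ in the first half of block $l$ with $X_j\in A(x)$, or of all such indices if there are fewer than $M$. Define
\begin{equation}\label{Phat}
(\hat P_lf)(x)=\frac1M\sum_{j\in\T_l(x)}f(X_{j+2^l})\qquad(l=0,\dots,L).
\end{equation}
For $N\in\N$ let $F:\R^d\to\R^J$ be the vector of all monomials of degree at most $N$, and set
\begin{equation}\label{Phitilde}
\tilde\Phi=\hat P_0\hat P_1\cdots\hat P_LF .
\end{equation}
Our coordinate map $\hat\Phi:\R^d\to\R^J$ is the componentwise median of the $K$ functions $\tilde\Phi$ obtained from the $K$ groups.

Formula (\ref{Phitilde}) averages $F$ over artificial paths. Such a path jumps from $x$ to a nearby observation and follows the time series for one step, jumps again and follows it for two steps, then for four steps, and so on. There are only $L+1$ jumps, so the bias is small. The long pieces are noisy, but they are used only after the paths have spread over many observations.

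For the second step fix $x$ and put $D_i=\hat\Phi(X_i)-\hat\Phi(x)$. Among all $W\in\R^n$ with $W_i=0$ whenever $\delta_i=0$, let $W(x)$ minimize the strictly convex function
\begin{equation}\label{H}
H(W)=\sum_{i=1}^nW_i^2+\sum_{|\alpha|\le q}\Big(\sum_{i=1}^nW_iD_i^\alpha-1_{\{\alpha=0\}}\Big)^2
+\Big(\sum_{i=1}^n|W_i|\,(\eta+\|D_i\|^p)\Big)^2 .
\end{equation}
The estimate is
\[
m_n(x)=\sum_{i=1}^nW_i(x)\,Y_i .
\]
Its definition uses $p$, $d_0$, $d^*$, $\Delta$ and $N$, and no further information on the manifolds or the diffusion.

\section{Main results}\label{se3}

We begin with the upper bound.

\begin{theorem}\label{th1}
Assume (A1)--(A5) and define $m_n$ as in Section \ref{se2}, where $N$ is a sufficiently large constant depending only on $\cN$, $\cN'$, $w$, $d$ and $C$. Then for $n$ large and all $\Delta,\theta\in[1/n,1]$
\[
\sup_{(\psi,g)\in\cC}R(m_n)\le c\,(\log n)^{10}\left((\theta n)^{-\frac{2p}{2p+d_0}}+\Big(\frac{\Delta}{n}\Big)^{\frac{2}{d^*+2}}+n^{-\frac{2}{d^*}}+(n\Delta)^{-\frac{2}{\max\{d_0-2,2\}}}\right).
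\]
\end{theorem}

In the lower bounds estimates may be randomized and may depend on everything except $(\psi,g)$. We call an estimate \emph{symmetric} if it is invariant under permutations of the $n$ observed triples.

\begin{theorem}\label{th2}
Assume (A1)--(A5), and assume that some $\psi_0:\cN\times\cN'\to[-C,C]^d$ satisfies (\ref{bilip}) with $C/2$ in place of $C$. Let $n\ge3$ and $\Delta,\theta\in[1/n,1]$.

\noindent\textbf{a)} Every estimate $m_n$ satisfies
\[
\sup_{(\psi,g)\in\cC}R(m_n)\ge c\left((\theta n)^{-\frac{2p}{2p+d_0}}+\Big(\frac{\Delta}{n}\Big)^{\frac{2}{d^*+2}}+n^{-\frac{2}{d^*}}+(n\Delta)^{-\frac{2}{d_0-2}}\right),
\]
where the last term is omitted if $d_0\le2$.

\noindent\textbf{b)} If the $U_{i\Delta}$ are replaced by independent variables with distribution $\mu$, then every estimate satisfies
\[
\sup_{(\psi,g)\in\cC}R(m_n)\ge c\,(\theta n)^{-\frac{2}{2+d^*}} .
\]

\noindent\textbf{c)} For the dependent sample, every symmetric estimate satisfies
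\[
\sup_{(\psi,g)\in\cC}R(m_n)\ge c\min\Big\{(\theta n)^{-\frac{2}{2+d^*}},\ \frac{\Delta}{\log n}\Big\}.
\]
\end{theorem}

\noindent\textbf{Remark 1.} Theorem \ref{th1} and Theorem \ref{th2} a) agree up to the logarithmic factor if $d_0\ge4$. For $d_0\le3$ they agree if $\Delta\ge n^{-d^*/(d^*+4)}$ or $\Delta\ge n^{2/d^*-1}$, because then $(n\Delta)^{-1}$ is dominated by the second or the third term. For $d_0\le3$ and smaller $\Delta$ we do not determine the minimax rate in general.

\medskip
\noindent\textbf{Remark 2.} Let $\theta=1$, $d_0=d^*\ge4$, $p>1$ and $\Delta=n^{-a}$. The exponent of the minimax rate is
\[
\min\Big\{\frac{2p}{2p+d^*},\ \frac{2(1+a)}{d^*+2},\ \frac{2(1-a)}{d^*-2}\Big\}.
\]
It exceeds $2/(2+d^*)$ exactly for $0<a<4/(d^*+2)$, and it attains its maximum at $a=2/d^*$. So a mixing time of order $n^{2/d^*}$ is optimal. For $d^*=4$ and $p=2$ it gives the rate $n^{-1/2}$, while $n$ independent observations allow at best $n^{-1/3}$.

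\medskip
\noindent\textbf{Remark 3.} There is also a gain for one fixed exponentially $\beta$-mixing sequence, if labels are scarce. Let $\Delta=1$ and $\ell=\theta n=n^{b}$ with $0<b\le2/(d^*+2)$. Then the minimax rate is $\ell^{-2p/(2p+d_0)}$ up to a logarithmic factor. In terms of the number of labels, the full smoothness is recovered and the dimension drops from $d^*$ to $d_0$. With independent data, or with a symmetric estimate, the rate is at best $\ell^{-2/(2+d^*)}$.

\medskip
\noindent\textbf{Remark 4.} The empirical $L_2$ risk does not depend on the order of the sample. Hence Theorem \ref{th2} c) applies to gradient descent on this risk from a data-independent starting point, for every network topology. In particular it covers the estimate of Kohler, Krzy\.zak and Molinero R\"omer (2026a). We leave open whether gradient descent on a loss containing lagged pairs attains (\ref{rate}).

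\section{Proofs}\label{se4}

After collecting some facts on the diffusion, we show that the function estimated by $\hat\Phi$ provides smooth coordinates, and we bound the error of $\hat\Phi$. The two main theorems are proven in the last two subsections.

\subsection{Properties of the diffusion}

Let $p_t(u,u')$ be the transition density with respect to $\mu$, and let $P_tf(u)=\int p_t(u,u')f(u')\,\mu(du')$. If $f$ is a function on $\M$, then $P_tf$ means $P_t$ applied to $u\mapsto\int f(\psi(u,v))\,\nu(dv)$. Thus $P_t(f\circ\pi)=P_tf$ for functions $f$ on $\cN$, and for functions $f$ on $\M$
\begin{equation}\label{markov}
\EXP\{f(X_{i+s})|\F_i\}=(P_{s\Delta}f)(\pi(X_i))\qquad(s\in\N).
\end{equation}

\begin{lemma}\label{le1}
\textbf{a)} The density $p_t(u,u')$ is positive, symmetric in $(u,u')$ and smooth in $(t,u,u')$. We have $p_t\ge c$ for $t\ge1$, and for some $c_0>0$
\[
|p_t-1|\le c\,t^{-d_0/2}e^{-c_0t}\qquad(t>0).
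\]
\textbf{b)} For $0<t\le2$ and Lipschitz continuous $f:\cN\to\R$
\[
\Lip(P_tf)\le c\Lip(f)\qquad\mbox{and}\qquad P_t(f^2)-(P_tf)^2\le c\,t\Lip(f)^2 .
\]
\textbf{c)} For $0<t\le2$ and $u\in\cN$
\[
\int\|\nabla_u\log p_t(u,u')\|^2p_t(u,u')\,\mu(du')\le\frac ct\qquad\mbox{and}\qquad\EXP\{\varrho(U_t,u)^2|U_0=u\}\le c\,t .
\]
\textbf{d)} For $0<r\le1$ the function $b_r(t)=\min\{r^{-d_0},t^{-d_0/2}\}\,e^{-c_0t}$ satisfies
\[
\sum_{s=1}^\infty b_r(s\Delta)\le\frac{c\,r^{-\kappa}}{\Delta}\qquad\mbox{and}\qquad\sup_{0<t\le1}t^2\,b_r(t)\le r^{2-\kappa}.
\]
\end{lemma}

\noindent\textbf{Proof.} Part a) lists standard properties of the heat kernel of a compact weighted manifold, see Grigor'yan (2009). By compactness the Bakry--\'Emery curvature is bounded from below. Hence Theorem 4.7.2 in Bakry, Gentil and Ledoux (2014) gives, for smooth $f$ and $t\le2$,
\[
\|\nabla P_tf\|^2\le c\,P_t\|\nabla f\|^2\quad\mbox{and}\quad
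c^{-1}t\,\|\nabla P_tf\|^2\le P_t(f^2)-(P_tf)^2\le c\,t\,P_t\|\nabla f\|^2 .
\]
Part b) follows by approximation. For a unit tangent vector $e$ at $u$ take $f=\partial_e\log p_t(u,\cdot)$. Then $I=P_t(f^2)(u)$ equals $\partial_eP_tf(u)$, so $tI^2\le cI$. This is the first claim in c). For the second, fix a smooth embedding $\iota$ of $\cN$ into a Euclidean space. The function $\|\iota(\cdot)-\iota(u)\|^2$ vanishes at $u$, is at least $c\varrho(\cdot,u)^2$, and is mapped by the generator to a uniformly bounded function. Now apply Dynkin's formula.

The sum in d) is at most $\Delta^{-1}\int_0^\infty b_r(t)\,dt$. The integral is at most $c\,r^{2-d_0}$ if $d_0\ge3$ and at most $c\,r^{-2}$ if $d_0\le2$. The supremum is at most $r^{4-d_0}$ if $d_0\ge4$ and at most $1$ otherwise. \hfill$\Box$

\subsection{Smooth coordinates}

Set $t_l=2^l\Delta$ and $t^*=t_0+\dots+t_L$. Then $1/2<t_L\le1$ and $t^*\in[1/2,2]$. The target of $\hat\Phi$ is $\Phi\circ\pi$, where
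\[
\Phi=P_{t^*}F:\cN\to\R^J .
\]

\begin{lemma}\label{le2}
The derivatives of $\Phi$ of any fixed order are bounded by a constant. If $N$ is sufficiently large, then $g=G\circ\Phi$ for a function $G:\R^J\to\R$ whose derivatives of order at most $q$ are bounded by $c$, and whose derivatives of order $q$ are H\"older continuous with exponent $p-q$ and constant $c$.
\end{lemma}

\noindent\textbf{Proof.} By Lemma \ref{le1} a), for every $k$ there is a constant $c(k)$ with
\begin{equation}\label{smoothing}
\|P_tf\|_{C^k}\le c(k)\sup|f|\qquad(1/2\le t\le2).
\end{equation}
This proves the first claim.

The expansion of a smooth function in eigenfunctions of the generator converges in $C^1$. Embeddings and diffeomorphisms of a compact manifold form open sets in the $C^1$ topology (Hirsch (1976), Chapter 2). Hence there is a smooth embedding $\iota$ of $\cN$ into a Euclidean space whose components are finite sums of eigenfunctions. Let $\Pi$ be a smooth map from a neighborhood of $\iota(\cN)$ to $\cN$ with $\Pi\circ\iota=\mathrm{id}$. Let $\zeta$ be a smooth function with compact support in this neighborhood which equals one near $\iota(\cN)$.

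Multiplying each eigenfunction with eigenvalue $-\lambda$ by $e^{\lambda t^*}$, we obtain a map $\iota^*$ with $P_{t^*}\iota^*=\iota$. By (\ref{bilip}), the supremum norm and the Lipschitz constant of $\iota^*\circ\pi$ are bounded by a constant, and the same holds for an extension of this map to $[-C,C]^d$. Let $\gamma>0$. If $N$ is large enough, approximation by Bernstein polynomials yields a matrix $Q$, with entries bounded by a constant depending on $\gamma$, such that $\|QF-\iota^*\circ\pi\|\le\gamma$ on $\M$. By (\ref{smoothing})
\[
\|Q\Phi-\iota\|_{C^1}=\|P_{t^*}(QF-\iota^*\circ\pi)\|_{C^1}\le c\,\gamma ,
\]
where $c$ does not depend on $N$ or $\gamma$. Fix $\gamma$ so small that $\zeta(Q\Phi)=1$ and that $\Xi=\Pi(Q\Phi)$ is a diffeomorphism of $\cN$ whose differential has an inverse of norm at most $2$. By the inverse function theorem and the first claim, the derivatives of $\Xi^{-1}$ of any fixed order are bounded by a constant. Therefore
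\[
G(y)=\zeta(Qy)\cdot g\big(\Xi^{-1}(\Pi(Qy))\big),
\]
extended by zero, has the required properties. \hfill$\Box$

\subsection{Estimation of the coordinates}

In this subsection and the next, $n$ is large and $\eta\le1$, unless stated otherwise. Since $d^*\ge2$, $\kappa\ge2$, $h\le1$ and $L+1\le c\Lambda$, the definitions in Section \ref{se2} imply
\begin{equation}\label{hineq}
nh^{d^*}\ge\Lambda^6,\quad nh^{d^*+2}\ge\Lambda^6\Delta,\quad n\Delta h^\kappa\ge\Lambda^6,\quad n'\ge\frac{c\,n}{\Lambda^3},\quad n'\Delta\ge c\Lambda^3 .
\end{equation}
Put $h'=4\sqrt d\,h$. The preimage under $\psi$ of a ball of radius $h'$ lies in a product of two balls of radius $ch$. Hence Lemma \ref{le1} a) gives, for all $z\in\R^d$ and $1\le s\le2/\Delta$,
\begin{equation}\label{smallball}
\PROB\{\|X_{i+s}-z\|\le h'\,|\,\F_i\}\le a_s:=c\,h^{d^*}b_h(s\Delta).
\end{equation}
Set $\chi=1+2\sum_{s\ge1}a_s$. By Lemma \ref{le1} d) we have $\chi\le c(1+h^{d^*-\kappa}/\Delta)$, so (\ref{hineq}) yields
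\begin{equation}\label{Mchi}
M/\chi\ge c\Lambda^2 .
\end{equation}

\begin{lemma}\label{le3}
Fix a group and let $E$ be the event that $|\T_l(x)|=M$ for all $x\in\M$ and all $l$. Conditionally on the design points before the group, $E$ has probability at least $1-1/n$.
\end{lemma}

\noindent\textbf{Proof.} Fix $l$ and $x\in\M$. Since $A(x)$ contains the ball of radius $h$ around $x$, we have $\PROB_X(A(x))\ge ch^{d^*}$. Let $k=\lceil1/\Delta\rceil$. The first half of block $l$ contains $\lfloor n'/(2k)\rfloor\ge n'/(4k)$ consecutive pieces of length $2k$. Let $Z$ be the number of indices $j$ in the second half of one piece with $X_j\in A(x)$, and let $\EXP'$ denote the conditional expectation given the past before this piece. From $p_t\ge c$ for $t\ge1$ and from (\ref{smallball}) we get
\[
\EXP'Z\ge c\,kh^{d^*}\qquad\mbox{and}\qquad\EXP'Z^2\le\chi\,\EXP'Z .
\]
The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ now gives
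\[
\EXP'e^{-Z/\chi}\le1-\frac{\EXP'Z}{2\chi}\le\exp(-c\,kh^{d^*}/\chi).
\]
We apply this to the pieces one after another and use Markov's inequality. Since $n'h^{d^*}\ge c\Lambda M$, the conditional probability of $|\T_l(x)|<M$ is at most
\[
\exp\big((M-c\,n'h^{d^*})/\chi\big)\le\exp(-M/\chi)\le\exp(-c\Lambda^2).
\]
At most $ch^{-d^*}\le cn$ grid cubes meet $\M$, so a union bound completes the proof. \hfill$\Box$

\medskip
The next result is the core of the upper bound. It does not involve the responses.

\begin{theorem}\label{th3}
Assume (A1)--(A3), let $n$ be large and let $\eta\le1$. With probability at least $1-n^{-3}$
\begin{equation}\label{good}
\sup_{x\in\M}\|\hat\Phi(x)-\Phi(\pi(x))\|\le\eta .
\end{equation}
\end{theorem}

\noindent\textbf{Proof.} Fix $x\in\M$, a group and a component $f$ of $F$. In the first two steps all expectations are conditional on the design points before the group. Let $\lambda_0$ be the point mass at $x$, define
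\[
w_{l,j}=\frac1M\,\lambda_l(\{z:j\in\T_l(z)\}),
\]
and let $\lambda_{l+1}$ be the measure which puts mass $w_{l,j}$ at $X_{j+2^l}$ for every $j$. Then $\int\phi\,d\lambda_{l+1}=\int\hat P_l\phi\,d\lambda_l$ for every function $\phi$, so the component of $\tilde\Phi(x)$ under consideration is $\int f\,d\lambda_{L+1}$. We have $\sum_jw_{l,j}\le1$. The measure $\lambda_l$ is determined by the blocks before block $l$, and whether $j\in\T_l(z)$ is known at time $j$. Hence $w_{l,j}$ is $\F_j$-measurable. This is the reason for using the first $M$ visits in (\ref{Phat}).

In the \textit{first step of the proof} we show that $S_l=\sum_jw_{l,j}^2$ satisfies
\begin{equation}\label{spread}
v_l:=\frac{t_l^2}{\Delta}\,\EXP S_l\le c\,h^2\qquad(l=0,\dots,L).
\end{equation}
The sets $\T_l(z)$ and $\T_l(z')$ are disjoint if $\|z-z'\|>h'$. Therefore
\[
S_l=\frac1{M^2}\iint|\T_l(z)\cap\T_l(z')|\,\lambda_l(dz)\lambda_l(dz')\le\frac1M\iint1_{\{\|z-z'\|\le h'\}}\,\lambda_l(dz)\lambda_l(dz').
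\]
In particular $S_0\le1/M$, and $v_0\le\Delta/M\le h^2$ by (\ref{hineq}). For $l<L$ and $k=2^l$ we obtain
\[
M\,S_{l+1}\le S_l+2\sum_{i<j}w_{l,i}\,w_{l,j}\,1_{\{\|X_{i+k}-X_{j+k}\|\le h'\}} .
\]
In the term with indices $i<j$ we condition on $\F_{\max\{j,i+k\}}$. This fixes $w_{l,i}$, $w_{l,j}$ and $X_{i+k}$, and $\min\{k,j-i\}$ steps remain until time $j+k$. By (\ref{smallball}) the indicator has conditional expectation at most $a_{\min\{k,j-i\}}$. We use $\sum_iw_{l,i}w_{l,i+s}\le S_l$ for the pairs with $j-i=s<k$, and $2\sum_{i<j}w_{l,i}w_{l,j}\le1$ for the others. This gives
\[
M\,\EXP S_{l+1}\le\chi\,\EXP S_l+a_k .
\]
Multiply by $t_{l+1}^2/(M\Delta)=4t_l^2/(M\Delta)$. By (\ref{Mchi}), Lemma \ref{le1} d) and (\ref{hineq}),
\[
v_{l+1}\le\frac{4\chi}{M}\,v_l+\frac{c\,h^{d^*}t_l^2\,b_h(t_l)}{M\Delta}
\le\frac{v_l}2+\frac{c\,\Lambda^4h^{2-\kappa}}{n\Delta}\le\frac{v_l}2+c\,h^2 ,
\]
and (\ref{spread}) follows.

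In the \textit{second step of the proof} we show
\begin{equation}\label{onegroup}
\PROB\Big\{\Big|\int f\,d\lambda_{L+1}-(P_{t^*}f)(\pi(x))\Big|>\Lambda^{3/2}h\Big\}\le\frac14 .
\end{equation}
Set $\phi_{L+1}=f$ and $\phi_l=(P_{t_l+\dots+t_L}f)\circ\pi$ for $l\le L$. These functions are not random, and $\Lip(\phi_l)\le c$ by Lemma \ref{le1} b) and (\ref{bilip}). The difference in (\ref{onegroup}) equals
\[
\sum_{l=0}^L\Big(\int\phi_{l+1}\,d\lambda_{l+1}-\int\phi_l\,d\lambda_l\Big)=\sum_{l=0}^L(\xi_l+\xi_l'),
\]
where
\[
\xi_l=\sum_jw_{l,j}\big(\phi_{l+1}(X_{j+2^l})-\phi_l(X_j)\big)\qquad\mbox{and}\qquad
\xi_l'=\sum_jw_{l,j}\,\phi_l(X_j)-\int\phi_l\,d\lambda_l .
\]
On the event $E$ of Lemma \ref{le3}
\[
|\xi_l'|=\Big|\int\frac1M\sum_{j\in\T_l(z)}\big(\phi_l(X_j)-\phi_l(z)\big)\,\lambda_l(dz)\Big|\le c\,h .
\]
By (\ref{markov}), the variable $\phi_{l+1}(X_{j+2^l})-\phi_l(X_j)$ has conditional mean zero given $\F_j$. Its conditional variance is at most $c\,t_l$. For $l<L$ this is Lemma \ref{le1} b), and for $l=L$ it holds because $f$ is bounded and $t_L>1/2$. Since $w_{l,j}$ is $\F_j$-measurable, two summands of $\xi_l$ are orthogonal if their indices differ by at least $2^l$. Bounding the remaining products by $|yy'|\le(y^2+y'^2)/2$, we get
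\[
\EXP\xi_l^2\le2\cdot2^l\cdot c\,t_l\,\EXP S_l\le c\,v_l\le c\,h^2 .
\]
Hence $\EXP\{1_E\sum_l|\xi_l+\xi_l'|\}\le c\Lambda h$. Markov's inequality and Lemma \ref{le3} give (\ref{onegroup}).

In the \textit{third step of the proof} we pass to the median. The bound (\ref{onegroup}) holds for every group conditionally on the earlier ones. By the Azuma--Hoeffding inequality, the event in (\ref{onegroup}) occurs for at least half of the groups with probability at most $e^{-K/8}$. We take a union bound over the $J$ components and over one point of $\M$ in each of the at most $cn$ grid cubes meeting $\M$. The function $\hat\Phi$ is constant on grid cubes, and $\Lip(\Phi\circ\pi)\le c$. So with probability at least $1-n^{-3}$ the supremum in (\ref{good}) is at most $c\Lambda^{3/2}h\le\eta$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}

We compare $W(x)$ with the weights of a local polynomial estimate in the latent variables.

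\begin{lemma}\label{le4}
There is a constant $r_0\in(0,1]$ with the following property. Let $u\in\cN$, $h\le r\le r_0$ and $\theta nr^{d_0}\ge\Lambda^3$. With probability at least $1-n^{-3}$ there exist numbers $W_1,\dots,W_n$, which vanish unless $\delta_i=1$ and $\varrho(U_{i\Delta},u)\le r$, such that
\[
\sum_i|W_i|\le c,\qquad\sum_iW_i^2\le\frac{c\,\Lambda^2}{\theta nr^{d_0}}\qquad\mbox{and}\qquad
\Big|\sum_iW_i\varphi(U_{i\Delta})-\varphi(u)\Big|\le c\,\|\varphi\|_{C^{q+1}}\,r^p
\]
for all smooth $\varphi:\cN\to\R$.
\end{lemma}

\noindent\textbf{Proof.} Choose $r_0$ smaller than the injectivity radius. Let $B$ be the ball of radius $r$ around $u$, and let $y$ denote normal coordinates at $u$. Let $\mathbf{v}$ be the vector of the functions $1_B\cdot(y/r)^\alpha$, $|\alpha|\le q$. In the coordinates $y/r$ the measure $\mu(\cdot\cap B)/\mu(B)$ has a density which is bounded from below on the unit ball. Hence the smallest eigenvalue of $\Gamma=\mu(B)^{-1}\int\mathbf{v}\mathbf{v}^Td\mu$ is at least $c$.

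Let $k=\lfloor n/(2K)\rfloor$ and consider $K$ consecutive index intervals of length $2k$. For the second half $I$ of one of them put
\[
\hat\Gamma=\frac1{\theta k\mu(B)}\sum_{i\in I}\delta_i\,\mathbf{v}(U_{i\Delta})\mathbf{v}(U_{i\Delta})^T ,
\]
so that $\EXP\hat\Gamma=\Gamma$. If $|f|\le1_B$, then $|\mathrm{Cov}(f(U_0),f(U_t))|\le c\,\mu(B)^2b_r(t)$ by Lemma \ref{le1} a). By Lemma \ref{le1} d) and (\ref{hineq}), every entry of $\hat\Gamma$ therefore has variance at most
\[
\frac{c}{\theta kr^{d_0}}+\frac{c}{k\Delta r^\kappa}\le\frac c\Lambda .
\]
Call the interval good if the spectral norm of $\hat\Gamma-\Gamma$ is at most half the smallest eigenvalue of $\Gamma$. It fails to be good with probability at most $c/\Lambda$. Since $k\Delta\ge1$, conditioning on everything before the interval increases this probability by at most the constant factor $\sup_{t\ge1}\sup p_t$. So a good interval exists with probability at least $1-2^{-K}\ge1-n^{-3}$. For a good interval set
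\[
W_i=\frac{1_{\{i\in I\}}\,\delta_i}{\theta k\mu(B)}\;\mathbf{v}(U_{i\Delta})^T\,\hat\Gamma^{-1}\,\mathbf{v}(u).
\]
The sum $\sum_i|W_i|$ is at most $c$ times the diagonal entry of $\hat\Gamma$ belonging to $\alpha=0$, and $\max_i|W_i|\le c/(\theta kr^{d_0})$. This gives the first two claims. Moreover $\sum_iW_i\mathbf{v}(U_{i\Delta})=\mathbf{v}(u)$, so the weights reproduce polynomials in $y$ of degree at most $q$. The third claim follows from Taylor's theorem and $q+1\ge p$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{th1}.} Note that $\eta^2=\Lambda^{10}\rho_n\ge1/n$. If $\eta>1$, then $R(m_n)\le C^2\le C^2\eta^2$. So let $\eta\le1$, and fix $x\in\M$ and $u=\pi(x)$.

The weights $W(x)$ depend only on the $X_i$ and $\delta_i$. Given these variables, the expectation of $|m_n(x)-m(x)|^2$ is
\begin{equation}\label{cond}
\sum_iW_i(x)^2+\Big(\sum_iW_i(x)\,m(X_i)-m(x)\Big)^2 .
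\end{equation}
We always have $H(W(x))\le H(0)=1$, so (\ref{cond}) is at most $cn$. By Theorem \ref{th3}, the event that (\ref{good}) fails contributes at most $c/n^2$ to the expected error.

Assume (\ref{good}). By Lemma \ref{le2} we have $m=G\circ\Phi\circ\pi$, and $\Lip(G)\le c$ because $p\ge1$. Hence $|m-G\circ\hat\Phi|\le c\eta$ on $\M$. With $G_\alpha=\partial^\alpha G(\hat\Phi(x))/\alpha!$, Taylor's theorem gives
\[
|m(x)-G_0|\le c\,\eta\qquad\mbox{and}\qquad\Big|m(X_i)-\sum_{|\alpha|\le q}G_\alpha D_i^\alpha\Big|\le c\,(\eta+\|D_i\|^p).
\]
Since $|G_\alpha|\le c$, it follows that (\ref{cond}) is at most $c\,(H(W(x))+\eta^2)$.

It remains to bound $H(W(x))$. Put $r_1=(\Lambda^3/(\theta n))^{1/(2p+d_0)}$ and $r=h+r_1$. If $r>r_0$, then $H(W(x))\le1\le c\,r^{2p}$. Otherwise $\theta nr^{d_0}\ge\Lambda^3r_1^{-2p}\ge\Lambda^3$, and outside an event of probability $n^{-3}$ we may insert the weights of Lemma \ref{le4} into (\ref{H}). The functions $\varphi_\alpha=(\Phi-\Phi(u))^\alpha$ have bounded $C^{q+1}$ norms and satisfy $\varphi_\alpha(u)=1_{\{\alpha=0\}}$. By (\ref{good}), whenever $W_i\ne0$,
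\[
|D_i^\alpha-\varphi_\alpha(U_{i\Delta})|\le c\,\eta\qquad\mbox{and}\qquad\|D_i\|^p\le c\,(r+\eta)^p\le c\,(r^p+\eta).
\]
Consequently
\[
H(W(x))\le H(W)\le c\Big(\frac{\Lambda^2}{\theta nr^{d_0}}+r^{2p}+\eta^2\Big)\le c\,(r^{2p}+\eta^2).
\]
Since $r^{2p}\le c\,(h^2+r_1^{2p})$, we have shown
\[
\EXP|m_n(x)-m(x)|^2\le c\,(r_1^{2p}+\eta^2)\le c\,\Lambda^{10}\big((\theta n)^{-\frac{2p}{2p+d_0}}+\rho_n\big)
\]
for every $x\in\M$. Integration with respect to $\PROB_X$ completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

For part c) we need the following lemma, which is proven in the appendix.

\begin{lemma}\label{le5}
Let $n\ge3$ and let $\bar\PROB$ be the distribution of a uniformly random permutation of $(U_\Delta,\dots,U_{n\Delta})$. Then
\[
\KL(\bar\PROB,\mu^{\otimes n})\le c\,\Delta^{-d^*/2}\log n .
\]
\end{lemma}

We use two standard reductions (cf.\ Chapter 2 in Tsybakov (2009)). Consider models with data distributions $\PROB_\omega$, $\omega\in\{0,1\}^D$, which have the same $\PROB_X$. Assume that their regression functions are $m_\omega=m_0+\sum_j\omega_je_j$, where the $e_j$ have disjoint supports and $\int e_j^2\,d\PROB_X\ge v$. Then every estimate has $\max_\omega R(m_n)\ge c\,Dv$ under either of the following conditions.
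\begin{itemize}
\item[(R1)] $\TV(\PROB_\omega,\PROB_{\omega'})\le1/2$ whenever $\omega$ and $\omega'$ differ in one component (Assouad's lemma).
\item[(R2)] $D\ge32$, and there is a distribution $\mathbf{Q}$ with $\KL(\PROB_\omega,\mathbf{Q})\le D/50$ for all $\omega$ (Fano's inequality and the Varshamov--Gilbert bound).
\end{itemize}
Below, $c'$ is a sufficiently small constant and $0<r\le c'$.

In the \textit{first step of the proof} we obtain the first term in a). Take $\psi=\psi_0$ and $g_\omega=\sum_j\omega_j\tilde e_j$, where the $\tilde e_j$ are rescaled smooth bumps of height $c\,r^p$ on $D\ge c\,r^{-d_0}$ disjoint coordinate balls of radius $r$ in $\cN$. These functions are $(p,C)$-smooth if the constant in the height is small. The distribution of the design does not depend on $\omega$. By stationarity, the divergence between neighboring models is at most $c\,\theta nr^{2p+d_0}$. For $r=c'(\theta n)^{-1/(2p+d_0)}$ Pinsker's inequality gives (R1), and $Dv\ge c\,r^{2p}$.

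In the \textit{second step of the proof} we construct the models for all other bounds. On a small open set of $\cN$ there are smooth coordinates in which $\mu$ is the Lebesgue measure. To get them, take any chart and replace its first coordinate by the integral of the density along that coordinate. The same applies to $\nu$ if $d_0<d^*$. So we have a cube in product coordinates $y=(y^{(1)},\dots,y^{(d^*)})$ on which $\mu\otimes\nu$ is the Lebesgue measure, and $y^{(1)}$ is a coordinate of $\cN$. Fix an infinitely differentiable $(p,C)$-smooth function $g_0$ which equals a positive multiple of $y^{(1)}$ on the projection of this cube to $\cN$.

Choose $D\ge c\,r^{-d^*}$ disjoint balls $B_j$ in the cube, with centers $y_j$ and radius $r$. Let $\beta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$. For $\omega\in[0,1]^D$ let $S_\omega$ be the identity outside the balls, and let it rotate $y\in B_j$ around $y_j$, in the plane of the first two coordinates, by the angle
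\[
a\cdot\omega_j\cdot\beta(\|y-y_j\|/r).
\]
Then $S_\omega$ is a diffeomorphism of $\cN\times\cN'$ which preserves $\mu\otimes\nu$ and each $B_j$. It moves points by at most $ar$, and its Jacobian matrix differs from the identity by at most $ca$. We fix $a>0$ so small that $S_\omega$ and $S_\omega^{-1}$ have Lipschitz constant at most $2$ with respect to $\varrho$. Then
\[
(\psi_0\circ S_\omega^{-1},\,g_0)\in\cC .
\]
All these models have the same $\M$ and $\PROB_X$. With $u_\omega$ denoting the $\cN$-component of $S_\omega$, their regression functions are $m_\omega=g_0\circ u_\omega\circ\psi_0^{-1}$. For $\omega\in\{0,1\}^D$ they have the form required above, with $|e_j|\le c\,r$ and, by scaling, $v=c\,r^{d^*+2}$. Hence either of (R1) and (R2) yields the lower bound $c\,r^2$.

In the \textit{third step of the proof} we complete part a). Let $\omega$ and $\omega'$ differ only in component $j$. We claim
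\begin{equation}\label{tv}
\TV(\PROB_\omega,\PROB_{\omega'})\le c\min\Big\{\sqrt{nr^{d^*+2}/\Delta},\ \ nr^{d^*},\ \ n\Delta\,r^{d_0-2}\Big\}.
\end{equation}
For the first bound let $\omega_j$ vary in $[0,1]$, and put $Z_i=\psi_0^{-1}(X_i)$. With respect to a measure which does not depend on $\omega$, the data have the density
\[
\prod_{i=1}^{n-1}p_\Delta\big(u_\omega(Z_i),u_\omega(Z_{i+1})\big)\cdot\prod_{i:\,\delta_i=1}\frac{1}{\sqrt{2\pi}}\exp\Big(-\frac12\big(Y_i-g_0(u_\omega(Z_i))\big)^2\Big).
\]
Since $S_\omega$ preserves $\mu\otimes\nu$, each factor is a conditional density for every $\omega$. Hence the logarithmic derivatives of the factors with respect to $\omega_j$ are martingale differences. We have $\|\partial u_\omega/\partial\omega_j\|\le c\,r\,1_{B_j}$. By Lemma \ref{le1} c), applied in both directions of time, the logarithmic derivative of a transition factor has second moment at most $c\,r^{d^*+2}/\Delta$. For a Gaussian factor the second moment is at most $c\,r^{d^*+2}$. So the Fisher information for $\omega_j$ is at most $c\,nr^{d^*+2}/\Delta$. Its square root bounds the $L_1$ norm of the derivative of the density, and integration over $\omega_j$ gives the first bound.

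For the other two bounds we generate both samples from the same $(U_t)$, $(V_i)$, $(\epsilon_i)$ and $(\delta_i)$. They coincide unless $(U_{i\Delta},V_i)\in B_j$ for some $1\le i\le n$. This event has probability at most $c\,nr^{d^*}$. It also implies that $(U_t)$ hits a ball $B'\subseteq\cN$ of radius $cr$ by time $n\Delta$. Let $B''$ be the concentric ball whose radius is a sufficiently large multiple of $r$. By the strong Markov property and Lemma \ref{le1} c), the expected time spent in $B''$ during the $r^2$ units of time after the first hit is at least $r^2/2$. By stationarity and $n\Delta\ge1$,
\[
\frac{r^2}{2}\,\PROB\{(U_t)\mbox{ hits }B'\mbox{ by time }n\Delta\}\le(n\Delta+1)\,\mu(B'')\le c\,n\Delta\,r^{d_0}.
\]
This proves (\ref{tv}). Therefore (R1) holds for $r=c'(\Delta/n)^{1/(d^*+2)}$, for $r=c'n^{-1/d^*}$ and, if $d_0\ge3$, for $r=c'(n\Delta)^{-1/(d_0-2)}$. Together with the first step this gives a).

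In the \textit{fourth step of the proof} we show b) and c). Let $\mathbf{Q}$ be the distribution of the data for an independent design and $\omega=0$. In b) the design has the same distribution for all $\omega$, so
\[
\KL(\PROB_\omega,\mathbf{Q})=\frac{\theta n}2\int|m_\omega-m_0|^2\,d\PROB_X\le c\,\theta nr^2 .
\]
Thus (R2) holds for $r=c'(\theta n)^{-1/(d^*+2)}$, which proves b).

The error of a symmetric estimate does not change if the observations are permuted at random. So in c) we may let $\PROB_\omega$ be the distribution of the permuted data. The bijection $\psi_0\circ S_\omega^{-1}$ maps $\mu\otimes\nu$ to $\PROB_X$, and the $V_i$ are i.i.d. Hence the divergence of the permuted design from $\PROB_X^{\otimes n}$ equals the divergence in Lemma \ref{le5}. By the chain rule
\[
\KL(\PROB_\omega,\mathbf{Q})\le c\,\Delta^{-d^*/2}\log n+c\,\theta nr^2 .
\]
Since $d^*\ge2$, condition (R2) holds for $r=c'\min\{(\theta n)^{-1/(d^*+2)},(\Delta/\log n)^{1/2}\}$. This proves c). \hfill$\Box$

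\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Alon, N. (1990). The maximum number of Hamiltonian paths in tournaments. \textit{Combinatorica} 10, 319--324.
\item Bakry, D., Gentil, I. and Ledoux, M. (2014). \textit{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\item B\'erard, P., Besson, G. and Gallot, S. (1994). Embedding Riemannian manifolds by their heat kernel. \textit{Geom. Funct. Anal.} 4, 373--398.
\item Bickel, P. J. and Li, B. (2007). Local polynomial regression on unknown manifolds. \textit{IMS Lecture Notes Monogr. Ser.} 54, 177--186.
\item Bittracher, A., Koltai, P., Klus, S., Banisch, R., Dellnitz, M. and Sch\"utte, C. (2018). Transition manifolds of complex metastable systems. \textit{J. Nonlinear Sci.} 28, 471--512.
\item Br\'egman, L. M. (1973). Some properties of nonnegative matrices and their permanents. \textit{Soviet Math. Dokl.} 14, 945--949.
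\item Bresler, G., Jain, P., Nagaraj, D., Netrapalli, P. and Wu, X. (2020). Least squares regression with Markovian data: fundamental limits and algorithms. arXiv:2006.08916.
\item Bshouty, N., Mossel, E., O'Donnell, R. and Servedio, R. (2005). Learning DNF from random walks. \textit{J. Comput. System Sci.} 71, 250--265.
\item Coifman, R. R. and Maggioni, M. (2006). Diffusion wavelets. \textit{Appl. Comput. Harmon. Anal.} 21, 53--94.
\item Dalalyan, A. and Rei{\ss}, M. (2007). Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. \textit{Probab. Theory Related Fields} 137, 25--47.
\item de Bernardini, D. F., Gallesco, C. and Popov, S. (2018). On uniform closeness of local times of Markov chains and i.i.d.\ sequences. \textit{Stochastic Process. Appl.} 128, 3221--3252.
\item Deb, N. and Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning -- an empirical process approach. arXiv:2401.08978.
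\item Fonteneau, R., Murphy, S. A., Wehenkel, L. and Ernst, D. (2013). Batch mode reinforcement learning based on the synthesis of artificial trajectories. \textit{Ann. Oper. Res.} 208, 383--416.
\item Grigor'yan, A. (2009). \textit{Heat Kernel and Analysis on Manifolds}. American Mathematical Society.
\item Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
\item HaoChen, J. Z., Wei, C., Gaidon, A. and Ma, T. (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. \textit{Adv. Neural Inf. Process. Syst.} 34.
\item Hirsch, M. W. (1976). \textit{Differential Topology}. Springer.
\item Hyv\"arinen, A. and Morioka, H. (2017). Nonlinear ICA of temporally dependent stationary sources. \textit{Proc. AISTATS}, 460--469.
\item Hyv\"arinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. \textit{Neural Networks} 12, 429--439.
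\item Kachaiev, O., Brogat-Motte, L., Villa, S. and Rosasco, L. (2026). Markov chain convergence in kernel-induced geometry. arXiv:2610.13916.
\item Kohler, M., Krzy\.zak, A. and Molinero R\"omer, V. (2026a). Estimation of a regression function from dependent data by over-parametrized deep neural networks learned by gradient descent. arXiv:2608.25718.
\item Kohler, M., Krzy\.zak, A. and Molinero R\"omer, V. (2026b). Learning of deep neural network regression estimates using gradient descent with pruning. arXiv:2608.25743.
\item Kohler, M., Langer, S. and Reif, U. (2023). Estimation of a regression function on a manifold by fully connected deep neural networks. \textit{J. Statist. Plann. Inference} 222, 160--181.
\item Lafferty, J. and Wasserman, L. (2007). Statistical analysis of semi-supervised regression. \textit{Adv. Neural Inf. Process. Syst.} 20.
\item Lee, J. D., Lei, Q., Saunshi, N. and Zhuo, J. (2021). Predicting what you already know helps: provable self-supervised learning. \textit{Adv. Neural Inf. Process. Syst.} 34.
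\item McErlean, J. and Wu, H.-T. (2026). Functional estimation of manifold-valued diffusion processes. arXiv:2603.20945.
\item Paparoditis, E. and Politis, D. N. (2002). The local bootstrap for Markov processes. \textit{J. Statist. Plann. Inference} 108, 301--328.
\item Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. \textit{Ann. Statist.} 6, 1122--1137.
\item Singer, A. and Coifman, R. R. (2008). Non-linear independent component analysis with diffusion maps. \textit{Appl. Comput. Harmon. Anal.} 25, 226--239.
\item Singh, A., Nowak, R. and Zhu, X. (2008). Unlabeled data: now it helps, now it doesn't. \textit{Adv. Neural Inf. Process. Syst.} 21.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \textit{Ann. Statist.} 10, 1040--1053.
\item Tsybakov, A. B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.
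\item Wiskott, L. and Sejnowski, T. J. (2002). Slow feature analysis: unsupervised learning of invariances. \textit{Neural Comput.} 14, 715--770.
\end{list}
\endgroup

\appendix
\section{Proof of Lemma \ref{le5}}

Br\'egman (1973) proved that a square matrix with entries in $\{0,1\}$ and row sums $r_i$ has permanent at most $\prod_i(r_i!)^{1/r_i}$, where a zero row contributes the factor $0$. We need the following consequence.

\begin{lemma}\label{le6}
If $A$ is a $k\times k$ matrix with entries in $[0,b]$, $b>0$, then
\[
\log\frac{\per A}{k!}\le\frac1k\sum_{i,j}(A_{ij}-1)+b\,(2+\log k).
\]
\end{lemma}

\noindent\textbf{Proof.} For $1\le r\le k$, the inequalities $r!\le e\,r^{r+1/2}e^{-r}$ and $e^y\le1+2y$ on $[0,1]$ give
\[
(r!)^{1/r}\le\frac re\exp\Big(\frac{1+\frac12\log r}{r}\Big)\le\frac{r+2+\log k}{e}.
\]
Let $A'$ have independent Bernoulli entries with means $A_{ij}/b$. Then $\per A=b^k\,\EXP\per A'$. By Br\'egman's inequality and the independence of the rows,
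\[
\per A\le\prod_{i}\frac1e\Big(\sum_jA_{ij}+b\,(2+\log k)\Big).
\]
Divide by $k!\ge(k/e)^k$ and apply $\log y\le y-1$ to each factor. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma \ref{le5}.} The density of $\bar\PROB$ with respect to $\mu^{\otimes n}$ is
\[
\ell(u_1,\dots,u_n)=\frac1{n!}\sum_\sigma\prod_{i=1}^{n-1}p_\Delta(u_{\sigma(i)},u_{\sigma(i+1)}),
\]
where $\sigma$ runs through the permutations of $\{1,\dots,n\}$. Define a matrix $A$ indexed by $\{0,\dots,n\}$ by $A_{ij}=p_\Delta(u_i,u_j)$ for $i,j\ge1$ and $A_{ij}=1$ otherwise. The cycles $0\to\sigma(1)\to\dots\to\sigma(n)\to0$ are distinct permutations of $\{0,\dots,n\}$. Hence $n!\,\ell\le\per A$.

Since $d_0\le d^*$, Lemma \ref{le1} a) implies $|p_t-1|\le c\,t^{-d^*/2}$ for all $t>0$. Lemma \ref{le6} with $k=n+1$ and $b=c\,\Delta^{-d^*/2}$ therefore yields
\[
\log\ell(u_1,\dots,u_n)\le\frac1{n+1}\sum_{i,j=1}^n\big(p_\Delta(u_i,u_j)-1\big)+c\,\Delta^{-d^*/2}\log n .
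\]
The function $\ell$ is symmetric, so $\KL(\bar\PROB,\mu^{\otimes n})=\EXP\log\ell(U_\Delta,\dots,U_{n\Delta})$. For $|i-j|=s$ the Chapman--Kolmogorov equation gives
\[
\EXP\,p_\Delta(U_{i\Delta},U_{j\Delta})-1=\int\big(p_{(s+1)\Delta}(u,u)-1\big)\,\mu(du)\le c\,((s+1)\Delta)^{-d^*/2}.
\]
There are at most $2n$ such pairs for each $s$, and $\sum_{s=0}^{n-1}(s+1)^{-d^*/2}\le1+\log n$ because $d^*\ge2$. The assertion follows. \hfill$\Box$

\end{document}
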